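# Bisimilarity of Petri Nets is Decidable When Token Losses are Visible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Place bisimilarity is decidable on finite Petri nets, but it is not coinductive and it is sensitive to transitions that can never fire. We keep one property of place bisimulations: if a marking loses a token, a related marking can lose a token and remain related. We call the largest bisimulation with this property *loss bisimilarity*. It relates only markings of equal size and does not respect causality. It is strictly coarser than place, i-place and causal-net bisimilarity.

We prove that loss bisimilarity is decidable, and that a Presburger formula for the whole relation can be computed. This holds for every net with a Presburger-definable firing relation, including nets with inhibitor, reset or transfer arcs. In particular, ordinary bisimilarity is decidable if every place can lose single tokens through one common, reserved, visible action. The proof rests on a theorem about multisets: the equivalences on $\mathbb N^d$ that match token losses are semilinear and admit no infinite strictly descending chain. For P/T nets with silent transitions we also decide the weak variant, in which a loss is still answered by exactly one loss.

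## 1 Introduction

Equivalence checking of unbounded Petri nets faces a well-known obstacle. Interleaving bisimilarity is undecidable [Jan95], and so is every bisimulation equivalence between it and fully-concurrent bisimilarity [Esp98].

Gorrieri [Gor21] showed that *place bisimilarity* $\sim_p$ [ABS91] and the coarser *i-place bisimilarity* $\sim_i$ [AS92] are decidable. Both lift a relation $R$ on places, token by token, to a relation $R^\oplus$ on markings, and there are only finitely many candidates for $R$. He also discussed the price of this approach. Place bisimulations are not closed under union, and they may separate marked nets that differ only in a dead transition. This raises the question of how much of their structure is needed for decidability.

Pairs in $R^\oplus$ can be added together, and they can be taken apart. Closure under addition is well understood. Congruences on $\mathbb N^d$ are finitely generated [Red65] and semilinear [ES69], and *resource bisimilarity*, the largest bisimulation that is a congruence, is decidable [LBJ22]. Here we drop addition and keep only a weak form of taking apart. A relation is *loss-closed* if the removal of one token on either side can be answered by the removal of one token on the other side. No correspondence between places or tokens is fixed.

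Our main result is that **every loss-closed equivalence on $\mathbb N^d$ is semilinear, and every descending chain of such equivalences stabilizes** (Theorem 2). It has the following consequences.

- The largest loss-closed bisimulation, $\sim_{loss}$, is decidable and effectively semilinear for every net with a Presburger-definable firing relation (Theorem 3). So are its step variant and its spatial variant, which matches all decompositions of a marking into two parts.
- Ordinary bisimilarity becomes decidable once every place is given a transition that destroys one token, all with the same fresh label (Corollary 1). Visibility matters here: with unobservable losses, bisimilarity of vector addition systems is undecidable [Sch01].
- For P/T nets with arbitrary silent transitions, the largest loss-closed weak bisimulation is decidable and effectively semilinear (Theorem 4).

Loss bisimilarity is coinductive and ignores dead transitions of P/T nets. Its step variant strictly contains $\sim_p$, $\sim_i$ and causal-net bisimilarity. Like $\sim_i$, it does not respect causality, so we do not address the conjecture of [Gor21] on causal equivalences. We also obtain no upper bound on complexity.

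Section 2 fixes notation. Section 3 defines loss bisimilarity, and Section 4 compares it with earlier equivalences. Section 5 proves the theorem on multisets. Sections 6 and 7 give the algorithms. Section 8 discusses related work and open problems.

## 2 Petri Nets

Let $S$ be a finite set of $d$ places. A *marking* is a multiset $m\in\mathbb N^S$. We write $+$, $-$, $\le$, $\wedge$, $\vee$ for pointwise sum, difference, order, minimum and maximum, and $\theta$ for the empty marking. A place also denotes the marking with one token on it, and $s\in m$ means $m(s)>0$. We put $m(W)=\sum_{s\in W}m(s)$ and call $|m|=m(S)$ the *size* of $m$.

**Definition 1 (P/T net).** A *P/T net* $(S,A,T)$ has a finite set $A$ of labels and a finite set $T$ of transitions $t=({}^\bullet t,l(t),t^\bullet)$. Here ${}^\bullet t\ne\theta$ and $t^\bullet$ are markings, and $l(t)\in A$. If ${}^\bullet t\le m$, then $m\xrightarrow{l(t)}m-{}^\bullet t+t^\bullet$. In the *step semantics*, a nonempty multiset of transitions fires in the same way, with the sum of the pre-sets, the sum of the post-sets and the multiset of the labels.

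Presburger arithmetic is decidable, and its definable sets are, effectively, the semilinear sets.

**Definition 2 (Presburger net).** A *Presburger net* over $S$ is a relation $m\xrightarrow{\ell}m'$ given by a Presburger formula, with labels $\ell$ ranging over tuples of natural numbers of a fixed length.

This covers P/T nets under both semantics, as well as the usual firing rules for inhibitor, reset and transfer arcs.

**Definition 3 (Bisimulation).** A relation $R$ on markings is a *bisimulation* if, for $(m_1,m_2)\in R$, every move $m_1\xrightarrow{\ell}m_1'$ is answered by some $m_2\xrightarrow{\ell}m_2'$ with $(m_1',m_2')\in R$, and vice versa. For a P/T net, the largest one is denoted by $\sim_{int}$, or by $\sim_s$ under the step semantics.

For $R\subseteq S\times S$, the *additive closure* $R^\oplus$ consists of the pairs $(s_1+\dots+s_n,\ s_1'+\dots+s_n')$ with $n\geq 0$ and all $(s_j,s_j')\in R$. Two markings are *i-place bisimilar* if they are related by some $R^\oplus$ that is a bisimulation. We have ${\sim_p}\subseteq{\sim_i}$ [Gor21].

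A *causal-net bisimulation* [G15, Gor22] is a set of triples $(\rho_1,C,\rho_2)$, where $\rho_1$ and $\rho_2$ fold the same causal net $C$ into the given net. Whenever $C$ and one folding are extended by an event, the other folding can be extended to the same larger causal net, yielding a triple of the set. We write $m_1\sim_{cn}m_2$ if such a set contains a triple without events whose conditions are mapped to $m_1$ and $m_2$.

## 3 Loss Bisimilarity

### 3.1 Loss-closed Relations and their Properties

**Definition 4 (Loss-closed relation, deck).** A relation $R$ on markings is *loss-closed* if, for $(m_1,m_2)\in R$:

- for each $s_1\in m_1$ there is $s_2\in m_2$ with $(m_1-s_1,m_2-s_2)\in R$;
- for each $s_2\in m_2$ there is $s_1\in m_1$ with $(m_1-s_1,m_2-s_2)\in R$.

Given an equivalence, the *deck* of $m$ is the set of classes of the markings $m-s$ with $s\in m$.

Thus an equivalence is loss-closed exactly when equivalent markings have the same deck.

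**Proposition 1.**

1. If $R$ is loss-closed and $(m_1,m_2)\in R$, then $|m_1|=|m_2|$, and every marking below $m_1$ is related to a marking below $m_2$.
2. Every additive closure, in particular the identity, is loss-closed.
3. Loss-closed relations are preserved by inverse, composition, arbitrary union and intersection of descending sequences.

*Proof.* For (1), remove tokens one at a time. For (2), remove both tokens of one pair. In (3), only intersection needs comment. A removal has finitely many possible answers, so one answer works in all members of the sequence. □

### 3.2 Loss Bisimulation and its Properties

**Definition 5 (Loss bisimulation).** A *loss bisimulation* is a loss-closed bisimulation. It is *spatial* if, for every related pair, each decomposition $m_1=x_1+y_1$ is matched by a decomposition $m_2=x_2+y_2$ with $x_1,x_2$ related and $y_1,y_2$ related, and vice versa.

We write $\sim_{loss}$ for the union of all loss bisimulations and $\sim_{spa}$ for the union of the spatial ones. For a P/T net, $\sim_{sl}$ denotes $\sim_{loss}$ under the step semantics.

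All the defining clauses hold for the identity and are preserved by inverse, composition and union. Hence each of these relations is an equivalence and is the largest relation of its kind.

**Example 1.** The following net from [ABS91] is also discussed in [Gor21]. Its transitions are
$$(s_1,a,s_2),\quad(s_1,b,s_3),\quad(s_2+s_3,c,\theta),\quad(s_4,a,s_5),\quad(s_4,b,s_6).$$
We have $s_1\not\sim_i s_4$, since $2s_1$ can perform $abc$ and $2s_4$ cannot. However, $\{(s_1,s_4),(s_2,s_5),(s_3,s_6),(\theta,\theta)\}$ is a loss bisimulation.

In general, the markings of a P/T net from which a given transition can never fire form a set closed under firing and under losses. Each of them is therefore loss bisimilar to its copy in the net without that transition.

**Example 2.** Take places $x,y,z$ and the single transition $(x+y+z,a,\theta)$. Let $\mu(m)=\min(m(x),m(y),m(z))$, which is the number of times $a$ can occur from $m$.

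A loss either lowers $\mu$ by one, which is possible iff $\mu(m)>0$, or preserves it, which is possible iff $|m|>3\mu(m)$. Hence $\sim_{loss}$ and $\sim_{sl}$ both relate exactly the markings with equal size and equal $\mu$. For instance,
$$2x+2y+z\ \sim_{sl}\ 3x+y+z .$$
Tokens on $x$ and $y$ are interchangeable here, but only while $z$ holds the minimum. Section 5 must cope with this dependence on the marking.

## 4 I-place and Causal-net Bisimilarity Imply Loss Bisimilarity

**Theorem 1.** For every P/T net,
$${\sim_i}\cup{\sim_{cn}}\ \subseteq\ {\sim_{sl}}\ \subseteq\ {\sim_{loss}}\cap{\sim_s}.$$
The first inclusion is strict for some nets.

*Proof.* The second inclusion is immediate.

Suppose $R^\oplus$ is a bisimulation relating $m_1$ and $m_2$. Given a step of $m_1$, split $m_1$ into the pre-sets of its transitions and a remainder, and split $m_2$ into related parts. Each part related to a pre-set answers the corresponding transition. The answers form a step, and the results are related by additivity. Since $R^\oplus$ is loss-closed, $m_1\sim_{sl}m_2$.

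Given a causal-net bisimulation, take all pairs $(\rho_1(B),\rho_2(B))$, where $(\rho_1,C,\rho_2)$ is one of its triples and $B$ is a set of maximal conditions of $C$. A loss is answered by deleting one condition from $B$. A step is answered by appending its events one after another, on disjoint subsets of $B$, and replacing the consumed conditions by the produced ones. Hence ${\sim_{cn}}\subseteq{\sim_{sl}}$.

If the two markings displayed in Example 2 were related by $\sim_i$ or $\sim_{cn}$, there would be a bijection between their tokens under which three tokens enable $a$ iff their images do. But the first marking has four enabling triples and the second has three. □

## 5 Loss-closed Equivalences are Semilinear

This section concerns multisets only.

**Theorem 2.**

1. Every loss-closed equivalence on $\mathbb N^S$ is semilinear.
2. For every such equivalence there is $n_0$ such that markings of size greater than $n_0$ with the same deck are equivalent.
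3. There is no infinite strictly descending chain of loss-closed equivalences on $\mathbb N^S$.

Fix a loss-closed equivalence $\equiv$. We first construct invariants that generalize the pair $(\mu(m),|m|)$ of Example 2. A counting argument then shows that they determine the classes of large markings up to finitely many choices. Finally, we show that these choices are inherited downwards.

### 5.1 Saturations and Large Markings

An *$\omega$-marking* is an element $u\in(\mathbb N\cup\{\omega\})^S$. Let $\omega(u)$ be its set of places with value $\omega$, and let ${\downarrow}u$ be the set of markings below it. We write $u[s:=t]$ for $u$ with its value at $s$ replaced by $t$.

We use three standard consequences of Dickson's lemma:

- Downward closed sets have no infinite strictly descending chain.
- A downward closed set $D$ is the union of finitely many sets ${\downarrow}v$, where $v$ is maximal with ${\downarrow}v\subseteq D$. We call these $v$ the *components* of $D$.
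- If ${\downarrow}u\subseteq D$, then $u$ lies below a component of $D$.

A marking is *$L$-large in $u$* if it equals $u$ outside $\omega(u)$ and is at least $L$ on every place of $\omega(u)$. A statement holds for *large* markings if, for some $L$, it holds for all $L$-large ones. The markings of ${\downarrow}u$ that are not $L$-large form a downward closed set whose components are strictly below $u$.

The *saturation* $\mathrm{Sat}(u)$ is the set of markings equivalent to a member of ${\downarrow}u$. It is downward closed by Proposition 1. We call $u$ *minimal* if no $v<u$ has the same saturation. Every saturation is that of some minimal $u$.

Let $\deg(u)$ be the least integer $k\geq 0$ such that $\mathrm{Sat}(u)$ has $O(n^k)$ classes of markings of size at most $n$. The degree is monotone in $\mathrm{Sat}(u)$ and is at most $d$. It is zero iff $\omega(u)=\emptyset$.

**Lemma 1.**

(a) If $\mathrm{Sat}(u)\not\subseteq\mathrm{Sat}(v)$, then no large marking of $u$ lies in $\mathrm{Sat}(v)$. Consequently, if finitely many saturations cover ${\downarrow}u$, one of them contains it.

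(b) Let $u$ be minimal. Let $\Omega_L(u)$ consist of the markings of ${\downarrow}u$ all of whose equivalents in ${\downarrow}u$ are $L$-large. Within ${\downarrow}u$, this set is upward closed and closed under $\equiv$. If $\mathrm{Sat}(u')=\mathrm{Sat}(u)$, then every sufficiently large marking of $u'$ has an equivalent in $\Omega_L(u)$.

*Proof.* (a) Some marking of ${\downarrow}u$ is outside $\mathrm{Sat}(v)$, and all large markings of $u$ lie above it.

(b) The set $\Omega_L(u)$ is ${\downarrow}u$ minus finitely many sets $\mathrm{Sat}(v)$ with $v<u$. By minimality, none of these contains $\mathrm{Sat}(u')$, so (a) applies. □

### 5.2 Flags

**Definition 6 (Flag, flag function).** A *flag* $\varphi$ on $u$ of length $K$ consists of sets $W_1\subseteq\dots\subseteq W_K=\omega(u)$ and integer offsets $c_1,\dots,c_K$. Its value at a marking $y$ is
$$\varphi(y)=(\varphi^1(y),\dots,\varphi^K(y)),\qquad \varphi^h(y)=y(W_h)+c_h .$$
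Its *level* $h$ is the set $W_h\setminus W_{h-1}$, where $W_0=\emptyset$. Length zero is allowed when $\omega(u)=\emptyset$.

A *flag function* $\Phi$ is a finite nonempty set of flags of equal length. Its value $\Phi(y)$ is the lexicographically least $\varphi(y)$ with $\varphi\in\Phi$. A flag attaining it is *active* at $y$.

For a finite set $U$ of $\omega$-markings, a family $(\Phi_u)_{u\in U}$ of flag functions of equal length is *invariant* if $\Phi_u(y)=\Phi_{u'}(y')$ whenever $y\equiv y'$, with $y$ large in $u$ and $y'$ large in $u'$.

Values of flags are always compared lexicographically. Two operations on all flags of a family preserve invariance: *padding*, which appends the entry $|y|$, and *truncation*, which replaces a final segment of entries by the single entry $|y|$.

Call a saturation $I=\mathrm{Sat}(u)$ *flagged* if every finite set of $\omega$-markings with saturation $I$ has an invariant family whose flags have length $\deg(u)$ and no empty level. Finite saturations are flagged by the flag of length zero.

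**Lemma 2 (Extension).** Let $U$ be a finite set of $\omega$-markings, $D$ a downward closed union of classes, and $X$ a set of markings. For $u\in U$, let $V(u)$ be the set of components $v$ of $D\cap{\downarrow}u$ with $X\subseteq\mathrm{Sat}(v)$. Suppose that every $V(u)$ is nonempty and that its members have flagged saturations.

Then $U$ has an invariant family in which $\Phi_u$ consists of one or more flags for each $v\in V(u)$. A flag for $v$ has first level $\omega(u)\setminus\omega(v)$, and its further nonempty levels are exactly $2,\dots,\deg(v)+1$.

*Proof.* Group the members of all the sets $V(u)$ by saturation. For each group take a family $(\Psi_v)$ as in the definition of flagged, and pad all flags to a common length. The combined family is invariant, since by Lemma 1(a) large markings from different groups are inequivalent. Put
$$\delta_v(y)=|y|-|y\wedge v|,\qquad \Phi_u(y)=\min_{v\in V(u)}\big(\delta_v(y),\ \delta_v(y)+\Psi_v(y\wedge v)\big),$$
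where $\delta_v(y)$ is added to every entry of $\Psi_v(y\wedge v)$. For large $y$, the number $\delta_v(y)$ is $y(\omega(u)\setminus\omega(v))$ plus a constant. So on large markings $\Phi_u$ is a flag function of the stated form.

Let $y\equiv y'$ be large in $u$ and $u'$, and let $v$ attain the minimum for $y$. There is $z\le y'$ with $z\equiv y\wedge v$. Since $z\in D$, it lies below a component $v'$ of $D\cap{\downarrow}u'$. As $y\wedge v$ is large in $v$, Lemma 1(a) gives $\mathrm{Sat}(v)\subseteq\mathrm{Sat}(v')$. Hence $v'\in V(u')$.

Now $z\le y'\wedge v'$. If this inequality is strict, then $\delta_{v'}(y')<\delta_v(y)$. Otherwise these numbers are equal and $\Psi_{v'}(y'\wedge v')=\Psi_v(y\wedge v)$. In both cases $\Phi_{u'}(y')\le\Phi_u(y)$. The converse inequality follows by symmetry. □

### 5.3 Flags Determine the Classes

The next lemma is the central step. It shows that if the distribution of tokens inside a level mattered, there would be too many classes.

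**Lemma 3.** Let $u$ be minimal and $\Phi$ an invariant flag function on $u$. Let $\varphi\in\Phi$ have nonempty levels exactly $1,\dots,k$, with first level $\{s_1\}$. Suppose that $\deg(u[s_1:=t])<k$ for all $t\in\mathbb N$.

Then, for sufficiently large $L$, any two markings of $\Omega_L(u)$ at which $\varphi$ is active with the same value are equivalent.

*Proof.* Let $\gamma$ be the largest difference between two offsets in $\Phi$. Take $L>\gamma$ large enough for invariance. Put $\Omega=\Omega_L(u)$, and let $\Gamma$ be the set of markings of $\Omega$ at which $\varphi$ is active. Levels and the sets $W_h$ refer to $\varphi$. The sets of another flag $\chi$ are written $W_h^\chi$.

Call $w\in{\downarrow}u$ *$j$-steep* if $w(s)>w(W_h)+\gamma$ for all $h\ge j$ and all $s\in\omega(u)\setminus W_h$. For a $j$-steep $w$, a flag $\chi\in\Phi$ and $h\ge j$, we have
$$\chi^h(w)\le\varphi^h(w)\quad\Longrightarrow\quad W_h^\chi\subseteq W_h. \tag{1}$$

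**Claim A.** *If $a\in\Gamma$, and $w\ge a$ is $j$-steep and agrees with $a$ on the levels below $j$, then $w\in\Gamma$.*

We have $w\in\Omega$ by upward closure. Suppose $\chi(w)<\varphi(w)$, with first difference at entry $h$, and let $g\le h$.

If $g<j$, then $\chi^g(a)\le\chi^g(w)\le\varphi^g(w)=\varphi^g(a)$. If $g\ge j$, then $W_g^\chi\subseteq W_g$ by (1). When these sets are equal, $\chi^g-\varphi^g$ is constant. When they differ, $\chi^g(a)<\varphi^g(a)$ because $L>\gamma$.

Thus $\chi^g(a)\le\varphi^g(a)$ for all $g\le h$, strictly for $g=h$. This contradicts $a\in\Gamma$.

**Claim B.** *Let $w\equiv w'$ be in $\Gamma$, and let $w'$ be $j$-steep. If $s$ is on level $j$ and $w-s\in\Gamma$, then there is $s'$ on level $j$ with $w'-s'\in\Gamma$ and $w'-s'\equiv w-s$.*

Choose $s'$ with $w'-s'\equiv w-s$. This marking is in $\Omega$, so $s'\in\omega(u)$. By invariance, $\Phi(w'-s')$ is $\varphi(w')$ with the entries from $j$ onwards lowered by one.

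If $s'$ were on a level below $j$, then $\varphi(w'-s')$ would be smaller than this minimum. Suppose $s'$ is on a level above $j$, and let $\chi$ be active at $w'-s'$. Then $\chi^j(w')\le\chi^j(w'-s')+1=\varphi^j(w')$, so $s'\notin W_j^\chi$ by (1). The first $j$ entries of $\chi$ are therefore the same at $w'$ and at $w'-s'$. This gives $\chi(w')<\varphi(w')$, a contradiction.

So $s'$ is on level $j$, and then $\varphi$ is active at $w'-s'$.

Call a level *uniform* if any two markings of $\Gamma$ that have equal size and differ only on that level are equivalent.

**Claim C.** *Suppose all levels above $i$ are uniform. Let $a,a'\in\Gamma$, and let $f$ be a marking supported on the levels above $i$ such that $a+f$ and $a'+f$ are $i$-steep. If $a+f\equiv a'+f$, then $a\equiv a'$.*

Remove the tokens of $f$ from both markings, in nondecreasing order of level. While level $j$ is being treated, all markings involved are $j$-steep, and they lie in $\Gamma$ by Claim A. By Claim B, a removal from the first marking is answered on the same level of the second. By uniformity, that answer is equivalent to removing the same token. So equivalence is preserved at every step.

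**Claim D.** *Every level is uniform.*

Suppose not. Let $i$ be the highest nonuniform level, witnessed by $a\not\equiv a'$, and let $Z$ be its set of places. Then $|Z|\ge2$, so $i\ge2$. Put $\beta=a(Z)=a'(Z)$ and fix $s_*\in Z$.

List the levels $2,\dots,k$ in order, replacing $Z$ by $Z\setminus\{s_*\}$ followed by $\{s_*\}$. This gives $k$ groups $G_1,\dots,G_k$. Let $\lambda=8d$. Let $\mathcal W_n$ consist of the markings that agree with $a$ outside the groups and are constant on each $G_j$, with a value in $[\lambda^jn,\,2\lambda^jn]$.

For large $n$, these markings are $1$-steep and lie above $a$ and $a'$, so they belong to $\Gamma$. There are more than $n^k$ of them. All have size $O(n)$ and lie below $u[s_1:=a(s_1)]$. We show that a class contains at most $\kappa$ of them, with $\kappa$ independent of $n$. This contradicts the assumption on degrees.

*Removing the lower levels.* For $w\in\mathcal W_n$, let $\widehat w$ be $w$ with the levels below $i$ reset to their values in $a$.

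Let $w\equiv w'$ be in $\mathcal W_n$. By invariance they have the same total on every level, so they agree outside $Z$. Descend from $w$ to $\widehat w$ in nondecreasing order of level. The descent stays in $\Gamma$ by Claim A. By Claim B, $w'$ can follow it on the same levels, remaining $j$-steep while level $j$ is treated.

So $\widehat w$ is equivalent to a marking that agrees with $w'$ outside $W_{i-1}$ and has $a(W_{i-1})$ tokens on $W_{i-1}$. For fixed $w'$, the number of such markings is a constant $\kappa$. It therefore suffices to prove:

> If $w\ne w'$ in $\mathcal W_n$ have equal size and agree outside $Z$, then $\widehat w\not\equiv\widehat{w'}$.

*An invariant on level $i$.* Fix such $w,w'$. For $r\in\mathbb N^Z$ with $|r|\le w(Z)$, let $\langle r\rangle$ be $\widehat w$ with its values on $Z$ replaced by $r$. All these markings are $i$-steep. Call $r$ and $r'$ equivalent if $\langle r\rangle\equiv\langle r'\rangle$. Put
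$$B=\{b\in\mathbb N^Z : |b|=\beta,\ \langle b\rangle\in\Gamma\}.$$
By Claims A and C, the restrictions of $a$ and $a'$ to $Z$ are inequivalent members of $B$.

Call $r$ *grounded* if it lies above a member of $B$. In that case $\langle r\rangle\in\Gamma$ by Claim A. We have:

> (∗) If $r,r'$ are grounded and equivalent, then every grounded vector below $r$ is equivalent to a grounded vector below $r'$.

Indeed, Claim B lets $r'$ follow the descent from $r$. Continuing that descent to a member of $B$ shows that the answer is grounded.

Choose $b_0\in B$ with $b_0(s_*)$ maximal. Call $r$ *pure* if it is grounded and every member of $B$ below it is equivalent to $b_0$. Three facts follow.

- Purity depends only on the numbers $\min(r(s),\beta)$ for $s\in Z$.
- A pure vector has an entry smaller than $\beta$, because $B$ has inequivalent members.
- Raising the $s_*$-entry of $b_0$ gives a pure vector. Indeed, by the choice of $b_0$, any $b\in B$ below that vector satisfies $b\le b_0$, so $b=b_0$.

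Let $\mathrm{dist}(r)$ be the least number of tokens whose removal from $r$ leaves a pure vector, or $\infty$ if this is impossible. By (∗), purity, and hence also $\mathrm{dist}$, is the same for equivalent grounded vectors.

Let $x,x'$ be the restrictions of $w,w'$ to $Z$. Both are grounded. Let their values be $q,q'$ on $Z\setminus\{s_*\}$ and $p,p'$ on $s_*$. They are distinct and of equal size, so we may assume $q<q'$. For large $n$, the numbers $q$, $p$ and $p'-dq'$ are all at least $\beta$.

Take a pure $r'\le x'$ at distance $\mathrm{dist}(x')$. The third fact gives $\mathrm{dist}(x')\le dq'$, so $r'(s_*)\ge\beta$. By the second fact, $r'(s)<\beta$ for some $s\ne s_*$.

Define $r\le x$ by $r(s_*)=p$ and $r(s)=\min(r'(s),q)$ for $s\ne s_*$. By the first fact, $r$ is pure. Hence
$$\mathrm{dist}(x)\ \le\ \sum_{s\ne s_*}\max(q-r'(s),0)\ <\ \sum_{s\ne s_*}(q'-r'(s))\ \le\ \mathrm{dist}(x').$$
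So $\widehat w=\langle x\rangle$ and $\widehat{w'}=\langle x'\rangle$ are inequivalent. This proves Claim D.

To finish, let $a,a'\in\Gamma$ with $\varphi(a)=\varphi(a')$. They agree on $s_1$. Choose $f$ supported on the levels above $1$, and at least $a$ there, such that $a+f$ and $a'+f$ are $1$-steep. Change $a+f$ into $a'+f$ one level at a time. Every intermediate marking is $1$-steep and lies above $a$, so it is in $\Gamma$. Claim D gives $a+f\equiv a'+f$, and Claim C gives $a\equiv a'$. □

**Lemma 4.** Let $u$ be minimal with $\omega(u)\ne\emptyset$, and let $U\ni u$ be a finite set of $\omega$-markings with saturation $I=\mathrm{Sat}(u)$. Then $U$ has an invariant family such that:

(a) every flag on $u$ has a singleton first level;

(b) for sufficiently large $L$, two markings of $\Omega_L(u)$ that have a common active flag with the same value are equivalent.

Moreover, $I$ is flagged.

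*Proof.* By well-founded induction, assume that all saturations properly contained in $I$ are flagged.

By minimality and Lemma 1(a), there is $m_*\in{\downarrow}u$ outside $\mathrm{Sat}(u-s)$ for every $s$ with $0<u(s)<\omega$. Any $v\le u$ with $m_*\in\mathrm{Sat}(v)$ then agrees with $u$ outside $\omega(u)$.

Choose $t\ge|m_*|$ so that, for every $s\in\omega(u)$, the nondecreasing bounded function $t\mapsto\deg(u[s:=t])$ has reached its maximum. Put
$$D=\bigcup_{s\in\omega(u)}\mathrm{Sat}(u[s:=t]),\qquad X=\{m_*\}.$$
By minimality and Lemma 1(a), $D\subsetneq I$. For each $u'\in U$, the marking $m_*$ has an equivalent in $D\cap{\downarrow}u'$, so $V(u')\ne\emptyset$. Hence Lemma 2 applies.

*Properties (a) and (b).* Every $v\in V(u)$ agrees with $u$ outside $\omega(u)$ and differs from $u$. For each $s\in\omega(u)$, the component above $u[s:=t]$ has the form $u_s=u[s:=t_s]$ with $t\le t_s<\omega$, and it belongs to $V(u)$.

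The flags for any other $v\in V(u)$ have at least two places on their first level. They are never active at large markings, because the flags for $u_s$, with $s$ one of these places, have a smaller first entry. Discarding them gives (a).

A flag for $u_s$ has $\deg(u_s)+1$ nonempty levels, and $\deg(u[s:=t'])\le\deg(u_s)$ for all $t'\in\mathbb N$. So Lemma 3 gives (b).

*The degree of $u$.* Let $e=\max_s\deg(u_s)$. By (b), the markings of $\Omega_L(u)$ of size at most $n$ fall into $O(n^{e+1})$ classes. Fix $a_0\in\Omega_L(u)$. Every $y\in{\downarrow}u$ lies at most $|a_0|$ tokens below $y\vee a_0\in\Omega_L(u)$. By Proposition 1, at most $(d+1)^{|a_0|}$ classes lie within that distance below a given class. Hence $1\le\deg(u)\le e+1$.

*$I$ is flagged.* Choose $s$ with $\deg(u_s)=e$, and apply Lemma 2 again, now with $D=X=\mathrm{Sat}(u_s)$. For $u'\in U$, the saturations of the components of $D\cap{\downarrow}u'$ cover ${\downarrow}u_s$. So $V(u')\ne\emptyset$ by Lemma 1(a). All members of $V(u')$ have saturation $D$. Thus levels $2,\dots,e+1$ of all the new flags are nonempty.

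The first levels on $u$ are nonempty, since $m_*\in D\neq I$. Therefore the first entry of the new $\Phi_u$ tends to infinity on $L$-large markings as $L$ grows. By Lemma 1(b) and invariance, the same holds on every $u'\in U$. So no flag has an empty first level.

Truncation to length $\deg(u)$ now gives the family required for $U$. Since any finite set of $\omega$-markings with saturation $I$ can be enlarged to contain $u$, the saturation $I$ is flagged. □

### 5.4 Proof of Theorem 2

Let $u$ be minimal with $\omega(u)\ne\emptyset$, and let $u'$ have the same saturation. Take flag functions $\Phi$ on $u$ and $\Phi'$ on $u'$ from Lemma 4. Take $L$ large enough for invariance and for Lemma 4(b).

Put $\Omega=\Omega_L(u)$. Let $\Omega'$ be the set of $L$-large markings of $u'$ that have an equivalent in $\Omega$. By Proposition 1 and Lemma 1(b), it is upward closed in ${\downarrow}u'$ and contains all large markings of $u'$.

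The *type* of a marking records, for every $h$, which flags agree with the flag function on the first $h$ entries at that marking. There are finitely many types, each Presburger-definable. Write $z\ll y$ if $z$ and $y$ have the same type and $z(s)<y(s)$ on every $\omega$-place.

**Lemma 5 (Descent).** Let $z\ll y$ in $\Omega$ and $z'\ll y'$ in $\Omega'$, with $\Phi(y)=\Phi'(y')$ and $\Phi(z)=\Phi'(z')$. If $y$ and $y'$ have the same deck, then $z\equiv z'$.

*Proof.* Comparing last entries gives $|y-z|=|y'-z'|$. Call this number $M$. For $0\le n\le M$, define the vector $p_n$ by
$$p_n^h=\max\big(\Phi^h(y)-n,\ \Phi^h(z)\big).$$

Let $z\le w\le y$ with $|y-w|=n$. Every flag $\chi\in\Phi$ satisfies
$$\chi^h(w)\ge\max\big(\chi^h(y)-n,\ \chi^h(z)\big).$$
Equality holds iff $w$ agrees with $z$ on $W_h^\chi$ or with $y$ outside $W_h^\chi$. Call $w$ *staged for $\chi$* if this is so for every $h$. This means that $w$ arises from $y$ by removing tokens of $y-z$ in nondecreasing order of $\chi$-level.

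If $\chi$ is not active at $y$, then it first exceeds $\Phi$ at the same entry for $y$ and for $z$, since their types agree. In that case $\chi(w)>p_n$. Thus:

> (∗∗) We always have $\chi(w)\ge p_n$, with equality iff $\chi$ is active at $y$ and $w$ is staged for $\chi$.

The same holds between $z'$ and $y'$. A staged descent for an active flag therefore gives markings $y'=w_0',\dots,w_M'=z'$ in $\Omega'$ with $\Phi'(w_n')=p_n$.

We construct $w_0=y,w_1,\dots,w_M$ between $z$ and $y$, such that $|y-w_n|=n$, $\Phi(w_n)=p_n$, and $w_n\equiv w_n'$ for $n\ge1$.

Let $n<M$. The markings $w_n$ and $w_n'$ have the same deck, so $w_n-s\equiv w_{n+1}'$ for some $s$. Then $w_n-s\in\Omega$, so $s\in\omega(u)$ and $\Phi(w_n-s)=p_{n+1}$. If $w_n(s)>z(s)$, put $w_{n+1}=w_n-s$.

Otherwise, let $\chi$ be active at $w_n$. By (∗∗), $\chi$ is active at $y$ and $w_n$ is staged for $\chi$. Let $i$ be the lowest $\chi$-level containing a place $s_0$ with $w_n(s_0)>z(s_0)$. Then $w_n-s_0$ is staged too, so $\chi$ is active there with value $p_{n+1}$.

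The levels above $i$ are untouched and exceed $z$ on every place, so $s$ is not on one of them. Nor is $s$ on a level below $i$, since that would give $\chi(w_n-s)<p_{n+1}$. Hence $s$ is on level $i$, and $\chi$ is active at $w_n-s$ with value $p_{n+1}$. Lemma 4(b) gives $w_n-s\equiv w_n-s_0$, and we put $w_{n+1}=w_n-s_0$.

Finally, $z=w_M\equiv w_M'=z'$. □

*Proof of Theorem 2.* **(1)** Divide the pairs $(y,y')\in\Omega\times\Omega'$ with $\Phi(y)=\Phi'(y')$ into finitely many cells according to their two types. Each cell is semilinear, because $\Omega$ and $\Omega'$ are upward closed in ${\downarrow}u$ and ${\downarrow}u'$. Every equivalent pair in ${\downarrow}u\times\Omega'$ lies in a cell.

Suppose a cell contains equivalent pairs with $y'$ arbitrarily large in $u'$. Then $y$ is arbitrarily large in $u$ as well, by Lemma 1(b). Lemma 5 shows that all pairs of this cell are equivalent. The other cells contain no equivalent pair with $y'$ large. So $\equiv$ is semilinear between ${\downarrow}u$ and the large markings of $u'$.

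It follows that $\equiv$ is semilinear between the large markings of any two $\omega$-markings $u',u''$:

- If they have the same infinite saturation, compose two such relations through ${\downarrow}u$.
- If they have the same finite saturation, there are finitely many pairs.
- If their saturations differ, the relation is empty by Lemma 1(a).

The rest of ${\downarrow}u'\times{\downarrow}u''$ is a finite union of strictly smaller products of the same form. By well-founded induction, $\equiv$ is semilinear on every such product, including $\mathbb N^S\times\mathbb N^S$.

**(2)** Suppose there are inequivalent pairs $(m_j,n_j)$ with equal decks and unbounded sizes. By Dickson's lemma, we may assume that both sequences are strictly increasing. Since the decks agree, $n_j$ has an equivalent below $m_{j+1}$, and $m_j$ has one below $n_{j+1}$.

Let $u$ be minimal with $\mathrm{Sat}(u)=\mathrm{Sat}(\sup_j m_j)$. This set contains all $m_j$ and $n_j$. For $v<u$, the set $\mathrm{Sat}(v)$ misses some $m_j$, and hence all later members of both sequences. Replace all these markings by equivalents in ${\downarrow}u$. For every bound, they are then eventually large in $u$ with respect to that bound.

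Use the notation above with $u'=u$. For large $m$, the classes of its deck that meet $\Omega$ are exactly those of the markings $m-s$ with $s\in\omega(u)$. The least value of $\Phi$ on these markings is $\Phi(m)-(1,\dots,1)$. Indeed, no entry of a flag drops by more than one, and removing a token from the first level of an active flag lowers all its entries.

Equal decks therefore give $\Phi(m_j)=\Phi(n_j)$ for all large $j$. There are finitely many types, so we can choose large $j<l$ with $m_j\ll m_l$ and $n_j\ll n_l$. Lemma 5 gives $m_j\equiv n_j$, a contradiction.

**(3)** Let $E_0\supseteq E_1\supseteq\cdots$ be loss-closed equivalences. Their intersection $E$ is a loss-closed equivalence. Take $n_0$ for $E$ as in (2). Some $E_j$ agrees with $E$ on the finitely many markings of size at most $n_0$.

It then agrees with $E$ everywhere, by induction on size. Two larger markings related by $E_j$ have the same $E_j$-deck, hence the same $E$-deck, and so they are related by $E$. □

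## 6 Loss Bisimilarity is Decidable

For an equivalence $Q$ on markings, let $\mathrm{core}(Q)$ be the union of the loss-closed relations contained in $Q$. By Proposition 1, it is a loss-closed equivalence.

**Lemma 6.** From a Presburger formula for an equivalence $Q$, one can compute a Presburger formula for $\mathrm{core}(Q)$.

*Proof.* The relation $R=\mathrm{core}(Q)$ satisfies, for all $m_1,m_2$,
$$R(m_1,m_2)\iff Q(m_1,m_2)\text{ and the two clauses of Definition 4 hold for }(m_1,m_2).$$
The right side refers to $R$ only at smaller pairs, so this equation has exactly one solution. By Theorem 2(1), some Presburger formula defines it. For a given formula, the equation is a Presburger sentence. We enumerate formulas until that sentence is true. □

**Theorem 3 (Loss bisimilarity is decidable).** For every Presburger net, one can compute Presburger formulas for $\sim_{loss}$ and $\sim_{spa}$. In particular, $\sim_{loss}$, $\sim_{spa}$ and $\sim_{sl}$ are decidable for P/T nets.

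*Proof.* For an equivalence $E$, let $F(E)$ consist of the pairs of $E$ that can answer each other's moves with results related by $E$. This is an equivalence, and a formula for $E$ yields a formula for $F(E)$. Let $E_0$ be equality of size, and compute
$$E_{j+1}=\mathrm{core}(F(E_j))$$
by Lemma 6.

By induction, each $E_j$ contains $\sim_{loss}$. By Theorem 2(3), eventually $E_{j+1}=E_j$, and this equality can be tested. At that point $E_j$ is a loss bisimulation, so it equals $\sim_{loss}$.

For $\sim_{spa}$, also require in $F(E)$ that decompositions be matched with parts related by $E$. This is again a Presburger condition. □

Call a P/T net *visibly lossy* if, for some label $\dagger$, its $\dagger$-labelled transitions are exactly $(s,\dagger,\theta)$ for all $s\in S$. On such a net, every bisimulation is loss-closed.

**Corollary 1.** Interleaving bisimilarity is decidable and effectively semilinear for visibly lossy P/T nets.

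Computing the whole relation also lets us decide questions about unmarked nets, the viewpoint advocated in [Gor21]. For example, we can decide whether $n\cdot s_1\sim_{loss}n\cdot s_2$ for every $n$, or whether $m_1+m\sim_{loss}m_2+m$ for every $m$.

For lower bounds, take a net with a marking $m$ and a nonempty target marking. Form two disjoint copies of the net, and add to the first a transition that consumes the target and has a fresh label. As in Example 1, the two copies of $m$ are loss bisimilar iff the target is not coverable from $m$. The argument also applies to reset nets. So $\sim_{loss}$ is EXPSPACE-hard for P/T nets [Lip76] and has no primitive recursive decision procedure for reset nets [Sch10].

## 7 A Coarser Variant: Weak Loss Bisimilarity

Let a P/T net have a silent label $\tau$. Write $m\overset{\ell}{\Longrightarrow}m'$ for a firing sequence labelled by a word of $\tau^*\ell\tau^*$ if $\ell\ne\tau$, and by a word of $\tau^*$ if $\ell=\tau$.

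**Definition 7 (Weak loss bisimulation).** A *weak loss bisimulation* is a loss-closed relation in which, for every related pair, each move $m_1\xrightarrow{\ell}m_1'$ is answered by some $m_2\overset{\ell}{\Longrightarrow}m_2'$ with related results, and vice versa. The largest one is denoted by $\approx_{loss}$.

This relation is an equivalence. Losses are answered without silent moves, so related markings still have equal size. Silent synchronizations can nevertheless be abstracted. For instance, with transitions $(x+y,\tau,x'+y')$ and $(x'+y',a,\theta)$, we have $x+y\approx_{loss}x'+y'$.

We use a result of Leroux [Ler13], also recalled in [GRE23, Section 1]: *it is decidable whether a given semilinear set is included in the reachability set of a given vector addition system.* By the standard encoding of control states [HP79], this also applies to the vectors reachable in a given state of a vector addition system with states (VASS).

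**Theorem 4.** For every P/T net with silent transitions, one can compute a Presburger formula for $\approx_{loss}$.

*Proof.* We maintain a semilinear loss-closed equivalence $E\supseteq{\approx_{loss}}$, starting with equality of size. For each label $\ell$, put
$$X_\ell=\{(m',n):\exists m.\ (m,n)\in E,\ m\xrightarrow{\ell}m'\},$$
$$Y_\ell=\{(m',n):\exists n'.\ (m',n')\in E,\ n\overset{\ell}{\Longrightarrow}n'\}.$$
The set $X_\ell$ is effectively semilinear. The set $Y_\ell$ is reached in the final state of a VASS that first generates a pair of $E$ and then fires a suitably labelled sequence backwards on its second component. So we can decide whether $X_\ell\subseteq Y_\ell$. If all these inclusions hold, then $E$ is a weak loss bisimulation and equals $\approx_{loss}$.

Otherwise, enumeration and reachability tests yield $(m,n)\in E$ and a move $m\xrightarrow{\ell}m'$ with $(m',n)\notin Y_\ell$. Consider the property $(m',x)\in Y_\ell$ of a marking $x$. It is decidable, and it separates $m$ from $n$. It is also invariant under $\approx_{loss}$, because ${\approx_{loss}}\subseteq E$.

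Split the finite $E$-class of $m$ according to this property. This gives a semilinear equivalence $Q$ with ${\approx_{loss}}\subseteq Q\subsetneq E$. Replace $E$ by $\mathrm{core}(Q)$, which still contains $\approx_{loss}$, and repeat. The procedure terminates by Theorem 2(3). □

## 8 Conclusion and Future Research

Matching single token losses is enough to make bisimilarity decidable. Neither a relation on places, nor additivity, nor monotonicity of the firing rule is needed. The resulting equivalence observes the number of tokens, so it does not contain the d-place variants of [Gor21].

The closest earlier result is the decidability of resource bisimilarity by Lomazova, Bashkin and Jančar [LBJ22], where tokens are added rather than removed. Their algorithm decides individual pairs and does not compute the whole relation. The markings of Example 2 are not resource bisimilar, as adding a token on $z$ shows. Place-based equivalences have been decided for inhibitor arcs [CG21] and for silent moves [Gor23]. The latter work abstracts only from silent transitions with one input token and one output token. Matching decompositions of states is familiar from spatial logics, which are studied over Petri nets in [ABZ10].

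Some ingredients of the proof have precedents. Jančar used semilinear bisimulations as checkable witnesses [Jan95], and distance functions as invariants for communication-free nets [Jan03]. Pouzet and Thiéry [PT] study relational structures with finitely many blocks of interchangeable elements, and their use of chains of blocks inspired our flags. The hereditary equivalences they discuss preserve the *number* of substructures in each class. Loss-closure preserves only the *set* of classes, and Example 2 shows that this is strictly weaker.

Two questions remain. The first is the complexity of $\sim_{loss}$ for P/T nets, since our termination argument gives no bound. The second is whether fully-concurrent bisimilarity becomes decidable when the observer sees that a token has been lost, but sees neither its place nor its causal history.
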